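# Alternating Direction Method with Balanced Penalties Is Optimal at Every Bit Rate for Large Randomly Coupled Linear Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive alternating direction methods use the messages exchanged by two blocks to retune the penalty. We determine the most that any use of such messages can achieve. Consider a separable variational inequality with two linear, strongly monotone, possibly nonsymmetric operators, no set constraints, and $r$ coupling equations whose matrices are independent random rotations. Each pair of operators has exactly one balanced pair of penalties, which defines a number $\rho<1$. Let $r\to\infty$ with bounded conditioning and with $\rho$ tending to a positive limit. Let the blocks exchange $R$ bits per equation and iteration, with no restriction on computation. We prove that the least root-mean-square error of any method after a fixed number $N$ of iterations lies between two constant multiples of $\theta^N$, where $\theta(\theta-\rho)/(1-\rho\theta)=2^{-R}$. A quantized alternating direction method with the balanced penalties attains this factor. In the same limit, the formula also gives the exact worst-case factor for three classes of nonlinear problems.

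**Key Words.** Monotone variational inequalities, alternating direction method, balanced penalty parameters, quantization, lower bounds.

## 1. Introduction

A separable variational inequality asks for $w^*=(x^*,y^*,\lambda^*)\in\mathscr X\times\mathscr Y\times\mathbb R^r$ such that $Ax^*+By^*=b$ and

$$(x-x^*)^T[f(x^*)-A^T\lambda^*]\ge0,\qquad (y-y^*)^T[g(y^*)-B^T\lambda^*]\ge0,\tag{1}$$

for all $x\in\mathscr X$ and $y\in\mathscr Y$. The sets are closed and convex, and $f,g$ are monotone. The alternating direction method (Ref. 1) treats the blocks $(f,\mathscr X,A)$ and $(g,\mathscr Y,B)$ in turn, and only vectors of $\mathbb R^r$ pass between them.

Its speed is governed by a penalty parameter. He, Yang, and Wang (Ref. 2) proposed to adjust this parameter from the iterates so as to balance two residuals, and they proved convergence for summable adjustments. Other proposals use penalty matrices (Ref. 3), spectral estimates (Ref. 4), or online scaling (Ref. 5). All rest on the belief that the exchanged vectors contain information that a fixed iteration wastes. This raises two questions. For given operators, how fast can a method be if it uses the exchange in the best possible way? Does a balancing principle lead to that speed?

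For fixed penalties, worst-case factors of splitting methods are known (Refs. 6–7). Much less is known about arbitrary methods. Tsitsiklis and Luo (Ref. 8) showed that two parties need on the order of $r\log(1/\epsilon)$ bits at least to minimize a sum of convex functions to accuracy $\epsilon$; see Refs. 9–10 for extensions. Alistarh and Korhonen (Ref. 9) left the dependence on the condition number open. Arjevani and Shamir (Ref. 11) bounded the number of rounds under a linear-span assumption and asked for a bound without it. The recent lower bounds of Refs. 12–13 concern span-restricted methods and matrix–vector queries, respectively. Lin, Kostina, and Hassibi (Ref. 14) found the tradeoff between bit rate and convergence factor within a class of quantized gradient methods for one worker.

Here we answer both questions for linear, strongly monotone blocks without set constraints, coupled by random rotations, in the limit $r\to\infty$. Each pair of operators has a unique balanced pair of penalties and an associated number $\rho<1$, which we assume to have a positive limit. With $R$ bits per equation and iteration, the best convergence factor of all decomposition methods is the root $\theta\in[\rho,1)$ of

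$$\theta\,\frac{\theta-\rho}{1-\rho\theta}=2^{-R}.\tag{2}$$

An alternating direction method with the balanced penalties attains it. The result holds for each pair of operators separately, and $\rho$ can be far smaller than the condition number suggests. In particular, no rule for adapting scalar or matrix penalties gives a factor below $\rho$ while exchanging $o(r^2)$ bits.

Several ingredients are borrowed. For symmetric operators, the balance equations are the variance-matching equations of vector approximate message passing (Ref. 15), whose relation to Peaceman–Rachford splitting is discussed in Ref. 16. They are also the subordination equations of free probability (Ref. 17). Optimality of message passing within a class of first-order methods appears in Ref. 18. Our Lemma 3.1(b) is in the spirit of the pinning lemma (Ref. 19), and Lemma 4.2 uses the conditioning technique of Ref. 15. The contributions of this paper are formula (2) and its converse for unrestricted methods.

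Section 2 describes the method and the choice of penalties. Section 3 proves the lower bound. Section 4 proves that the bound is attained and treats nonlinear problems. Section 5 gives examples.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm HS}$ for the Frobenius norm, and $\tau(Z)=\operatorname{tr}Z/r$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$ with the other parameters fixed. We write $X\simeq Y$ if $\|X-Y\|\to0$ in probability. This notation is used only for uniformly bounded variables, so it is preserved by expectations and conditional expectations.

## 2. Alternating Direction Method with Balanced Penalty Parameters

We first specify the competitors.

**Definition 2.1.** In an *$(N,m)$-method*, block 1 knows $(f,\mathscr X,A)$ and block 2 knows $(g,\mathscr Y,B)$. Both know $b$ and a random seed independent of the problem. In each of $N$ iterations, block 1 sends a binary word and then block 2 does. A word is any measurable function of the sender's data, the seed, and the earlier words. It belongs to a prefix-free code determined by the seed and the earlier words. At most $m$ bits are sent in all. Finally, block 1 computes an estimate $\hat x$ of $x^*$ from everything it knows.

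Once transmitted numbers are rounded, this includes the strategies of Ref. 2, penalty matrices computed from the exchanged vectors, extrapolation, and restarts. Throughout, $N$ is fixed and

$$m/(Nr)\to R\in(0,\infty],\qquad m=o(r^2).\tag{3}$$

Put $d=2^{-R}$, with $d=0$ if $R=\infty$. Then (2) is equivalent to

$$\theta^2=d+(1-d)\rho\theta.\tag{4}$$

Our method transmits a vector $p$ with $\lfloor m/(2N)\rfloor$ bits. Of these, $\lceil3\log_2r\rceil$ encode $\min\{\|p\|,r\}$, rounded down to a multiple $\pi$ of $1/r$. The other $k$ bits select, among $2^k$ fresh independent uniform unit vectors drawn from the seed, the vector $u$ that maximizes $u^Tp$. The decoded vector is $\mathscr Q(p)=\sqrt{1-d}\,\pi u$. Note that $\|\mathscr Q(p)\|\le\|p\|$.

**Quantized Alternating Direction Method.**

Step 0. Choose $\beta_1,\beta_2>0$. Both blocks set $s=\beta_1b$ and $t=\beta_2b$.

Step 1. Block 1 finds $x\in\mathscr X$ with

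$$(x'-x)^T\{f(x)-A^T[s-\beta_1Ax]\}\ge0,\qquad\forall x'\in\mathscr X.\tag{5}$$

It sends $\mathscr Q(s-(\beta_1+\beta_2)Ax+\beta_2b-t)$, and both blocks add this vector to $t$.

Step 2. Block 2 finds $y\in\mathscr Y$ with

$$(y'-y)^T\{g(y)-B^T[t-\beta_2By]\}\ge0,\qquad\forall y'\in\mathscr Y.\tag{6}$$

It sends $\mathscr Q(t-(\beta_1+\beta_2)By+\beta_1b-s)$, and both blocks add this vector to $s$.

Step 3. If iterations remain, return to Step 1. Otherwise, output the solution of (5) for the current $s$.

Without quantization, this is the symmetric (Peaceman–Rachford) form of the method, with one penalty for each block. Its fixed point is

$$s^*=\lambda^*+\beta_1Ax^*,\qquad t^*=\lambda^*+\beta_2By^*.$$

Except in Theorem 4.2, we consider a sequence of problems indexed by $r$. The constants $0<\mu\le L$ are fixed and known to both blocks, and $\kappa=L/\mu$.

**Assumption A1.** $\mathscr X=\mathscr Y=\mathbb R^r$, $f(x)=Fx$, $g(y)=Gy$, and $\|b\|=1$, where $F,G,b$ are deterministic. Moreover, $\|F\|\le L$ and $x^TFx\ge\mu\|x\|^2$ for all $x$, and likewise for $G$.

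**Assumption A2.** $A$ and $B$ are independent and uniformly distributed on the rotation group $SO(r)$.

We turn to the choice of penalties. Let

$$S_1=(F-\beta_2I)(F+\beta_1I)^{-1},\qquad S_2=(G-\beta_1I)(G+\beta_2I)^{-1},\qquad q_i=\tau(S_i^TS_i)^{1/2}.$$

The pair $(\beta_1,\beta_2)$ is *balanced* if $\tau(S_1)=\tau(S_2)=0$. With $h_F(\beta)=1/\tau((F+\beta I)^{-1})-\beta$, this means that

$$\beta_2=h_F(\beta_1),\qquad\beta_1=h_G(\beta_2).\tag{7}$$

**Lemma 2.1.** Under Assumption A1, there is exactly one balanced pair. It lies in $[\mu,L^2/\mu]^2$, and alternating the two assignments in (7) converges to it from every positive start. At this pair, $\rho_r:=q_1q_2\le1-\kappa^{-2}$.

**Proof.** Take $\beta_1>0$ and $\beta_2=h_F(\beta_1)$. Then $\beta_1+\beta_2>0$ and $\tau(S_1)=0$. For $x=(F+\beta_1I)^{-1}s$,

$$(\beta_1+\beta_2)x=s-S_1s,\qquad(\beta_1+\beta_2)Fx=\beta_2s+\beta_1S_1s.$$

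Average the inequalities $x^TFx\ge\mu\|x\|^2$ and $x^TFx\ge(\mu/L^2)\|Fx\|^2$ over an orthonormal basis of vectors $s$. This gives

$$\beta_2-\beta_1q_1^2\ge\mu(1+q_1^2),\qquad\beta_2-\beta_1q_1^2\ge(\mu/L^2)(\beta_2^2+\beta_1^2q_1^2).$$

Hence $\mu\le\beta_2\le L^2/\mu$ and $\beta_1q_1^2/\beta_2\le1-\kappa^{-2}$.

Differentiation gives $h_F'(\beta_1)=\tau(S_1^2)$, which is at most $q_1^2$ in modulus. Thus $h_F$ is a contraction in the variable $\ln\beta$, with constant $1-\kappa^{-2}$. The same holds for $h_G$, and the contraction principle applies. Finally, $\rho_r^2=(\beta_1q_1^2/\beta_2)(\beta_2q_2^2/\beta_1)$. □

**Remark 2.1.** Suppose that $\beta_1=\beta_2=\beta$, and perturb $t$ in (6) isotropically. With $\lambda=t-\beta By$, the equation $\tau(S_2)=0$ says that $E\|\Delta\lambda\|^2=\beta^2E\|B\Delta y\|^2$. In the method of Ref. 2 with unit relaxation factor, the two residuals satisfy $\beta\|e_\lambda\|=\|\Delta\lambda\|$ and $\|e_x\|=\beta\|B\Delta y\|$. So (7) is a mean-square form of $\|e_x\|=\beta\|e_\lambda\|$, a scale-invariant counterpart of the balance sought there.

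**Assumption A3.** $\rho_r\to\rho>0$.

From now on $r$ is large, and $C$ denotes positive constants depending only on $\mu,L,\rho$. By Assumption A3, $\nu=(q_2/q_1)^{1/2}$ lies in $[C^{-1},C]$. Put

$$T_1=\nu AS_1A^T,\quad T_2=\nu^{-1}BS_2B^T,\quad W=\begin{bmatrix}0&T_2\\T_1&0\end{bmatrix},\quad c=\begin{bmatrix}c_1\\c_2\end{bmatrix}=\begin{bmatrix}\beta_1b\\\nu\beta_2b\end{bmatrix}.$$

Then $\|W\|\le C$, and $z^*=(s^*,\nu t^*)$ satisfies

$$z^*=c+Wz^*,\qquad\tau(T_i)=0,\qquad\tau(T_i^TT_i)=\rho_r.\tag{8}$$

The matrix $W$ need not be a contraction. The next lemma is the substitute that we need.

**Lemma 2.2.** Let $M$ arise from $W$ by replacing each $T_i$ with its average $M_i$ under some probability distribution of the rotation. Then $\|(I-M)^{-1}\|\le C$. In particular, this holds for $M=W$.

**Proof.** After a bounded diagonal similarity, we may take $\nu=1$. Fix $z=(s,t)$. For one rotation $A$, let $x$ solve (5), and put $u=Ax$ and $\lambda=AFx$. Then

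$$\lambda+\beta_1u=s,\qquad\lambda-\beta_2u=T_1s,\qquad u^T\lambda\ge\mu(1+L^2)^{-1}(\|u\|^2+\|\lambda\|^2).$$

With $\lambda=s-\beta_1u$, the left side of the inequality is concave in $u$ and the right side is convex. So the averages of $u$ and $\lambda$ satisfy the same relations, with $M_1$ in place of $T_1$.

Block 2 similarly gives a pair $(v,\lambda')$ that satisfies the inequality, with $\lambda'+\beta_2v=t$ and $\lambda'-\beta_1v=M_2t$. Therefore,

$$(I-M)z=\big(\lambda-\lambda'+\beta_1(u+v),\ \lambda'-\lambda+\beta_2(u+v)\big),$$

and $\|\lambda-\lambda'\|+\|u+v\|\le C\|(I-M)z\|$. Add the two inequalities and use

$$u^T\lambda+v^T\lambda'=u^T(\lambda-\lambda')+(u+v)^T\lambda'.$$

It follows that $\|(u,\lambda,v,\lambda')\|\le C\|(I-M)z\|$, and so $\|z\|\le C\|(I-M)z\|$. □

This proof does not use (7). It applies to all penalties in $[\mu,L^2/\mu]$.

## 3. Main Theorem

We follow an observer who hears all the words and solves (8) with $W$ replaced by its conditional mean. We show that the observer's residuals obey a fixed recursion, whatever the words are. We then show that no estimate is appreciably better than the observer's, and that reducing a residual has a price in bits.

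Assumptions A1–A3 and (3) are in force. Put

$$\bar m=m+r,\qquad\eta=\bar m^{-1/2},\qquad\omega=\bar m^{1/2}/r.$$

Then $\eta\le\omega=\eta\bar m/r=1/(\eta r)\to0$.

Let $K_i=T_i^TT_i-\rho_rI$. For a set $\mathscr A\subset SO(r)$ of values of $A$ with positive probability, define

$$D(\mathscr A)=-\ln P(\mathscr A),\qquad\Gamma(\mathscr A)=\|E[T_1|\mathscr A]\|_{\rm HS}^2+\|E[K_1|\mathscr A]\|_{\rm HS}^2.$$

Call $\mathscr A$ *regular* if, given $\mathscr A$, both $u^TT_1v$ and $u^TK_1v$ have variance at most $\eta$ for all unit vectors $u,v$. For sets of values of $B$, use $T_2$ and $K_2$.

**Lemma 3.1.**

(a) $SO(r)$ is regular, and $\Gamma(\mathscr A)\le CD(\mathscr A)/r$ for every $\mathscr A$.

(b) Up to a null set, every $\mathscr A$ has a countable partition into regular sets over which the mean of $D$ is at most $(1+C\omega)D(\mathscr A)$.

**Proof.** (a) We use the following consequence of the logarithmic Sobolev inequality on $SO(r)$ (Ref. 20, Chapter 5). If $\psi$ is 1-Lipschitz for $\|\cdot\|_{\rm HS}$, then $Ee^{t(\psi-E\psi)}\le e^{C_0t^2/r}$ for all real $t$, where $C_0$ is an absolute constant.

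Let $Z$ be $T_1$ or $K_1$, and let $\|Y\|_{\rm HS}=1$. Then $\psi=\operatorname{tr}(Y^TZ)$ is $C$-Lipschitz in $A$. Its mean is zero, because $EZ=\tau(Z)I=0$. Its variance is thus at most $C/r\le\eta$, and the choice $Y=uv^T$ proves regularity. By Jensen's inequality,

$$tE[\psi|\mathscr A]\le\ln E[e^{t\psi}|\mathscr A]\le D(\mathscr A)+Ct^2/r.$$

Optimizing over $t$ and $Y$ gives the bound on $\Gamma$.

(b) On a set that is not regular, some $X=u^TZv$ has standard deviation $\sigma>\sqrt\eta$. Split the set according to the integer $k$ nearest to $(X-EX)/\sigma$, all moments being conditional on the set. The mean of $D$ increases by the entropy of $k$, which is at most

$$E|k|+\ln\sum_{l\in\mathbb Z}e^{-|l|}<3.$$

On each part, $X$ has variance at most $\sigma^2/4$. So its conditional mean has variance at least $3\eta/4$, and the mean of $\Gamma$ increases by at least that amount. Hence the mean of $D^*=D-4\Gamma/\eta$ does not increase. By (a), $(1-C\omega)D\le D^*\le D$.

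Repeat the splitting on all parts that are not regular. Since $\Gamma$ is bounded for fixed $r$, the total probability of those parts tends to zero. Fatou's lemma applied to $D^*$ finishes the proof. □

Number the messages $j=0,1,\dots$. The *speaker* at step $j$ is block 1 for even $j$ and block 2 for odd $j$. The other block is the *listener*.

A *dialogue* is a sequence of countable partitions $\mathscr P_0,\dots,\mathscr P_J$ of $SO(r)\times SO(r)$, up to null sets and with $J$ fixed, having the following properties:

- Every cell is a product $\mathscr A\times\mathscr B$ of regular sets, and $\mathscr P_0$ is trivial.
- $\mathscr P_{j+1}$ arises by splitting only the speaker's factor in each cell of $\mathscr P_j$.
- The entropies $H_j=E[D(\mathscr A)+D(\mathscr B)]$ of the partitions are $O(\bar m)$.

Let $E_j$ denote conditional expectation given $\mathscr P_j$. On each cell, $A$ and $B$ are independent. By Lemma 3.1(a),

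$$E\|E_jT_i\|_{\rm HS}^2+E\|E_jK_i\|_{\rm HS}^2=O(\bar m/r).\tag{9}$$

The observer's estimate is $z^j=(z_1^j,z_2^j)=(I-E_jW)^{-1}c$. We have $z^0=c$, and $\|z^j\|\le C$ by Lemma 2.2. If $i$ is the speaker and $i'$ the listener at step $j$, put

$$a_j=E_j\|(T_i-E_jT_i)z_i^j\|^2,\qquad\bar a_j=E_j\|(T_{i'}-E_jT_{i'})z_{i'}^j\|^2,\qquad\delta_j=(E_{j+1}T_i-E_jT_i)z_i^j.$$

Since $(I-W)(z^*-z^j)=(W-E_jW)z^j$, Lemma 2.2 gives

$$C^{-1}(a_j+\bar a_j)\le E_j\|z^*-z^j\|^2\le C(a_j+\bar a_j).\tag{10}$$

Regularity implies that $E_j\delta_j\delta_j^T\preceq C\eta I$. Let $Z$ be a matrix or row vector which, on each cell of $\mathscr P_j$, depends only on the listener's rotation. By independence on the cell,

$$E\|Z\delta_j\|^2\le C\eta\,E\|Z\|_{\rm HS}^2.\tag{11}$$

The right side is $O(\omega)$ whenever $E\|Z\|_{\rm HS}^2=O(\bar m/r)$.

**Lemma 3.2.** In every dialogue,

$$z_i^{j+1}\simeq z_i^j,\qquad z_{i'}^{j+1}\simeq z_{i'}^j+\delta_j,\tag{12}$$

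$$\bar a_{j+1}\simeq a_j-\|\delta_j\|^2,\qquad a_{j+1}\simeq\bar a_j+\rho\|\delta_j\|^2.\tag{13}$$

**Proof.** Step $j$ does not change the conditional law of the listener's rotation. Let $\tilde z$ be $z^j$ with $\delta_j$ added to component $i'$. Then component $i'$ of $(I-E_{j+1}W)\tilde z-c$ is zero, and component $i$ is $-(E_jT_{i'})\delta_j$. The latter is $\simeq0$ by (9) and (11). Lemma 2.2 now yields (12).

Write $s=z_i^j$. By (12),

$$\bar a_{j+1}\simeq\rho_r\|s\|^2+s^T(E_{j+1}K_i)s-\|(E_jT_i)s+\delta_j\|^2.$$

Regularity gives $s^T(E_{j+1}K_i-E_jK_i)s\simeq0$, and (11) gives $\delta_j^T(E_jT_i)s\simeq0$. This proves the first relation in (13).

For the second, put $\Sigma=\rho_rI+E_jK_{i'}-(E_jT_{i'})^TE_jT_{i'}$ and $t=z_{i'}^j$. Then $\bar a_j=t^T\Sigma t$ and $a_{j+1}\simeq(t+\delta_j)^T\Sigma(t+\delta_j)$. By (9) and (11), $\Sigma\delta_j\simeq\rho\delta_j$ and $t^T\delta_j\simeq0$. □

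Thus a fraction $\rho$ of whatever the speaker removes from its own squared residual reappears in that of the listener. Next we compare the observer with other estimators.

**Lemma 3.3.** If $\hat z$ is uniformly bounded and constant on the cells of $\mathscr P_k$, then

$$E\|\hat z-z^*\|^2\ge C^{-1}E(a_k+\bar a_k)-o(1).$$

**Proof.** By (10), it suffices to show that $Ep^T(z^*-z^k)\to0$, where $p=\hat z-z^k$.

Fix $\epsilon\in(0,1)$ and $J>k$, and continue the dialogue from $\mathscr P_k$ as follows. At step $j$, split the speaker's factor into at most $(C/\epsilon)^r$ sets, on each of which $T_iz_i^j$ ranges over a set of diameter at most $\epsilon$. Then apply Lemma 3.1(b). The entropies remain $O(\bar m)$.

For $j\ge k$, (12) gives $E\bar a_{j+1}\le\epsilon^2+o(1)$, and (13) gives $Ea_{j+1}\le E\bar a_j+\rho Ea_j+o(1)$. Hence, by (10),

$$\limsup E\|z^*-z^J\|^2\le C(\rho^{J-k}+\epsilon^2).$$

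On the other hand, $p^T(z^J-z^k)\simeq0$ by (11) and (12). Since $p$ and $z^k$ do not depend on the continuation, we may let $J\to\infty$ and $\epsilon\to0$. □

The price of a message will come from the following inequality, in which KL denotes relative entropy.

**Lemma 3.4.** Let $P'$ be a distribution on the unit sphere of $\mathbb R^k$, $k\ge2$, with mean $v$. Then

$$\mathrm{KL}(P'\,\|\,\text{uniform})\ge-\tfrac12(k-1)\ln(1-\|v\|^2).$$

**Proof.** Let $\sigma=\|v\|<1$; if $\sigma=1$, both sides are infinite. A coordinate $u$ of a uniform unit vector has density proportional to $(1-u^2)^{(k-3)/2}$. The substitution $u'=(u-\sigma)/(1-\sigma u)$ shows that

$$\psi(\xi)=\big[\sqrt{1-\sigma^2}\,/\,(1-v^T\xi)\big]^{k-1}$$

is a probability density relative to the uniform distribution. So the relative entropy is at least $\int\ln\psi\,dP'$. Now apply Jensen's inequality to $-\ln(1-v^T\xi)$. □

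**Lemma 3.5.** In every dialogue, for each $\epsilon>0$ and $n\le J$,

$$\sum_{j=0}^{n-1}E\ln\frac{a_j+\epsilon}{\bar a_{j+1}+\epsilon}\le(2+o(1))\frac{H_n}{r}+o(1).\tag{14}$$

**Proof.** Fix a block $i$, and write $T=T_i$ and $K=K_i$. Let $D$ refer to this block's factor in the cell of $\mathscr P_n$. It suffices to bound the terms in which block $i$ speaks by $(2+o(1))ED/r+o(1)$.

*The relevant subspace.* For each step $j<n$ at which block $i$ listens, put $e_j=\delta_j/\|\delta_j\|$ if $\|\delta_j\|>\omega^{1/4}$, and $e_j=0$ otherwise. Let $\mathscr V_j$ be the span of $b$ and the $e_l$ with $l<j$. This subspace is constant on the cells of $\mathscr P_j$. By (12), the distance from $z_i^j$ to $\mathscr V_j$ is $\simeq0$.

For $Z$ as in (11) with $E\|Z\|_{\rm HS}^2=O(\bar m/r)$, we have $E\|Ze_j\|^2=O(\omega^{1/2})$. Let $e$ be $b$ or an earlier $e_l$, and let $Y$ be $T$ or $K$. It follows that $e^Te_j$, $e^TYe_j$, $e^TY^Te_j$, and $(E_jY)e_j$ are all $\simeq0$.

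Given the cell of $\mathscr P_j$ and the speaker's rotation, $e_j^TYe_j$ has mean $e_j^T(E_jY)e_j$ and variance at most $\eta$. So it is also $\simeq0$, and likewise $b^TYb\simeq0$. Thus $b$ and the nonzero $e_j$ are asymptotically orthonormal, and the orthogonal projector $\Pi$ onto $\mathscr V_n$ satisfies

$$\Pi T\Pi\simeq0,\qquad\Pi K\Pi\simeq0.\tag{15}$$

*A potential.* Choose a constant $\epsilon'>0$ with $\epsilon'\|z^j\|^2<\epsilon$ always. Define

$$\Sigma_j=E_j(T^TT)-(E_jT)^TE_jT+\epsilon'I,\qquad\Phi_j=-\ln\det\big[(\Sigma_j|_{\mathscr V_j})/(\rho_r+\epsilon')\big],$$

where $|_{\mathscr V}$ denotes compression to $\mathscr V$. The $\Phi_j$ are uniformly bounded, and $\Phi_0=0$.

If block $i$ listens at step $j$, then $\Sigma_{j+1}=\Sigma_j$ and the subspace gains at most one dimension. If it does gain one, the determinant is multiplied by a normalized Schur complement. This factor is at most $u^T\Sigma_{j+1}u/(\rho_r+\epsilon')$ for a unit vector $u\in\mathscr V_{j+1}$. Since $u^T\Sigma_{j+1}u\le\rho_r+\epsilon'+E_{j+1}\|\Pi K\Pi\|$, we obtain $E\Phi_{j+1}\ge E\Phi_j-o(1)$.

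If block $i$ speaks, then $\mathscr V_{j+1}=\mathscr V_j$ and $E_j\Sigma_{j+1}\preceq\Sigma_j$. Let $s$ be the projection of $z_i^j$ onto $\mathscr V_j$, and let $\gamma=\epsilon-\epsilon'\|s\|^2>0$. On positive definite matrices, the function

$$\Sigma\mapsto\ln\det(\Sigma|_{\mathscr V_j})-\ln(s^T\Sigma s+\gamma)$$

is concave and nondecreasing. This is clear for $s=0$. Otherwise, up to a constant, it is the log-determinant of the Schur complement with respect to $s$, plus $\ln[s^T\Sigma s/(s^T\Sigma s+\gamma)]$. Both terms are concave and nondecreasing. Jensen's inequality therefore gives

$$E\Phi_{j+1}-E\Phi_j\ge E\ln\frac{s^T\Sigma_js+\gamma}{s^T\Sigma_{j+1}s+\gamma}=E\ln\frac{a_j+\epsilon}{\bar a_{j+1}+\epsilon}+o(1).$$

It remains to bound $E\Phi_n$.

*The entropy bound.* On each cell of $\mathscr P_n$, choose an orthonormal basis $u_1,\dots,u_k$ of $\mathscr V_n$ for which the vectors $(E_nT)u_l$ are orthogonal. Let $\xi_l$ be the normalized component of $Tu_l$ orthogonal to

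$$\mathscr U_l=\mathscr V_n+\operatorname{span}\{Tu_1,\dots,Tu_{l-1}\},$$

with $\xi_l=0$ if that component vanishes. Put $v_l=E_n\xi_l$. By (15), $Tu_l\simeq\sqrt\rho\,\xi_l$, and so $(E_nT)u_l\simeq\sqrt\rho\,v_l$. Using (15) again,

$$\Phi_n\simeq-\sum_l\ln\Big(1-\frac{\rho\|v_l\|^2}{\rho+\epsilon'}\Big)\le-\sum_l\ln(1-\|v_l\|^2).\tag{16}$$

Now fix the cell, and with it the basis. Under the uniform distribution on the whole group, the law of $(Tu_1,\dots,Tu_k)$ is invariant under rotations fixing $\mathscr V_n$ pointwise. Condition on $Tu_1,\dots,Tu_{l-1}$, on the projection of $Tu_l$ onto $\mathscr U_l$, and on $\|Tu_l\|$. Then $\xi_l$ is either zero or uniform on the sphere of $\mathscr U_l^\perp$, a space of dimension at least $r-2k+1$.

The distribution restricted to the cell has relative entropy $D$. Apply data processing and the chain rule, then Lemma 3.4, and then the convexity of $-\ln(1-\|v\|^2)$. The result is

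$$D\ge-\tfrac12(r-2k)\sum_l\ln(1-\|v_l\|^2).$$

Since $k\le n+1$, this and (16) complete the proof. □

We can now prove the lower bound.

**Theorem 3.1.** Let Assumptions A1–A3 hold, fix $N$, let $m$ satisfy (3), and let $\theta$ be given by (2). Then every sequence of $(N,m)$-methods satisfies

$$\liminf_{r\to\infty}E\|\hat x-x^*\|^2\ge C^{-1}\theta^{2N},$$

where $C$ depends only on $\mu,L,\rho$. This holds even if both blocks know $F$ and $G$.

**Proof.** By fixing the seed, we may assume that the method is deterministic. Let $n=2N$. At each step $j<n$, split the speaker's factor according to its word, and then apply Lemma 3.1(b). The entropy of a word from a prefix-free code is at most $\ln2$ times its expected length. So we obtain a dialogue with

$$H_n\le(1+o(1))\,m\ln2.\tag{17}$$

Block 1 is the speaker at step $n$. From $A\hat x$, $b-A\hat x$, and $AF\hat x$, it can form an estimate of $z^*$ with error at most $C\|\hat x-x^*\|$. Let it project this estimate onto a fixed ball containing $z^*$ and announce the result to any fixed precision. This takes $O(r)$ bits. Apply Lemma 3.1(b), and then Lemma 3.3 with $k=n+1$. By (13), $a_{n+1}+\rho\bar a_{n+1}\simeq\rho a_n+\bar a_n$. Since the precision is arbitrary,

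$$\liminf E\|\hat x-x^*\|^2\ge C^{-1}\liminf E(\rho a_n+\bar a_n).\tag{18}$$

Pass to a subsequence that realizes the last lower limit and along which the bounded vector $(a_j,\bar a_j)_{j\le n}$ converges in distribution. We keep the same letters for the limit. The numbers $a_0,\bar a_0$ are deterministic, and $a_0\ge\rho\mu^2$. Put $I_j=\rho a_j+\bar a_j$. By (13), almost surely,

$$a_{j+1}+\rho\bar a_{j+1}=I_j,\qquad\bar a_{j+1}\le a_j,\qquad\bar a_j\le a_{j+1}.\tag{19}$$

In view of (18), it is enough to prove that

$$EI_n\ge\rho a_0\theta^n.\tag{20}$$

If $R=\infty$, then $\theta=\rho$, and (20) follows because (19) gives $I_{j+1}\ge\rho I_j$.

Let $R<\infty$. Add $\epsilon>0$ to every $a_j$ and $\bar a_j$, and redefine $I_j$ accordingly. Relations (19) are preserved. It suffices to prove (20) for the shifted variables and then let $\epsilon\to0$. By (14) and (17),

$$\sum_{j<n}E\ln(a_j/\bar a_{j+1})\le nR\ln2.\tag{21}$$

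Put $\ell_j=\ln(a_j/\bar a_j)$ and

$$\varphi(\ell)=\ln\frac{\rho+e^\ell}{1+\rho e^\ell},\qquad\text{so that}\quad\varphi'(\ell)=\frac{1-\rho^2}{1+\rho^2+2\rho\cosh\ell}.$$

By (19), $\ln(I_{j-1}/I_j)=\varphi(\ell_j)$ and $\ell_j+\ell_{j+1}\ge0$. Since $\varphi'$ is even and decreases with $|\ell|$, the function $\varphi$ is concave on $[0,\infty)$. For the same reason, $\varphi(\ell+h)+\varphi(\ell-h)\le2\varphi(\ell)$ for all $h$ whenever $\ell\ge0$. Group $\ell_1,\dots,\ell_n$ in consecutive pairs and use Jensen's inequality. This yields

$$\Lambda:=E\ln(I_0/I_n)\le n\varphi(\bar\ell),\qquad\bar\ell:=\frac1n\sum_{j=1}^nE\ell_j\ge0.\tag{22}$$

The left side of (21) equals $E\ln(a_0/a_n)+n\bar\ell$, and $a_n\le I_n/\rho$. Hence

$$\Lambda+n\bar\ell\le nR\ln2+\ln[I_0/(\rho a_0)].\tag{23}$$

Let $\ell^*=\ln[(1-\rho\theta)/(\theta-\rho)]$. Then $\varphi(\ell^*)=\ln(1/\theta)$, and (2) says that $\ell^*+\varphi(\ell^*)=R\ln2$. Use (22) if $\bar\ell\le\ell^*$, and (23) otherwise. Since $I_0\ge\rho a_0$, both cases give

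$$\Lambda\le n\ln(1/\theta)+\ln[I_0/(\rho a_0)].$$

Thus $E\ln I_n\ge\ln(\rho a_0\theta^n)$, and (20) follows from Jensen's inequality. □

## 4. Convergence

To show that the bound is attained, we need one fact about the quantizer and one about random rotations.

**Lemma 4.1.** Let $p$ be uniformly bounded and independent of the codebook. Then

$$\mathscr Q(p)\simeq(1-d)p+\sqrt{d(1-d)}\,\|p\|\,\xi,\tag{24}$$

where, given the problem and the past, $\xi$ is uniform on the unit sphere of $p^\perp$. Consequently, $\delta=\mathscr Q(p)$ satisfies

$$\|\delta\|^2\simeq(1-d)\|p\|^2,\qquad\|p-\delta\|^2\simeq d\|p\|^2,\qquad\delta^T(p-\delta)\simeq0.\tag{25}$$

**Proof.** For a unit vector $e$ and fixed $\chi\in(0,1)$, the cap $\{u:u^Te\ge\chi\}$ has probability $(1-\chi^2)^{r/2+o(r)}$ (Ref. 21). The codebook has $2^k$ independent points, with $k/r\to R/2$. So the largest cosine with $p$ tends to $\sqrt{1-d}$ in probability. By symmetry, the component of the selected point orthogonal to $p$ has a uniform direction. This gives (24), and (25) follows by expansion. □

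**Lemma 4.2.** Let $T=ASA^T$, where $A$ is uniform on $SO(r)$ and $S$ is deterministic and bounded, with $\tau(S)\to0$ and $\tau(S^TS)\to\rho$. Let $h_1,\dots,h_k$ be bounded vectors, each determined by the preceding $Th_l$ and by randomness independent of $A$. Let $p$ be bounded and determined by the same information as $h_k$. If the projection of $h_k$ onto $\operatorname{span}\{h_l,Th_l:l<k\}$ is $\simeq0$, then

$$\|Th_k\|^2\simeq\rho\|h_k\|^2,\qquad p^TTh_k\simeq0.$$

**Proof.** Condition on the independent randomness and, successively, on $A^Th_l$ and $Th_l$ for $l<k$. This fixes $A$ on

$$\mathscr L=\operatorname{span}\{A^Th_l,SA^Th_l:l<k\},$$

and leaves it uniform among the rotations with that restriction. Hence $A^Th_k\simeq\|h_k\|\xi$, with $\xi$ uniform on the sphere of $\mathscr L^\perp$.

For a bounded matrix $Z$ fixed by the conditioning, Chebyshev's inequality gives $\xi^TZ\xi\simeq\tau(Z)$. Apply this to $S$, $S^TS$, and $S^T\Pi_{\mathscr L}S$, where $\Pi_{\mathscr L}$ is the projector onto $\mathscr L$. We find that $\|S\xi\|^2\simeq\rho$, and that the projection of $S\xi$ onto $\mathscr L+\mathbb R\xi$ is $\simeq0$. Given $\xi$ as well, $A$ maps the rest of $S\xi$ to a uniform direction in a subspace of bounded codimension. Both assertions follow. □

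The *balanced method* spends its first iteration on finding the penalties. Block 1 sends the values of $h_F$ at $\lceil\sqrt r\rceil$ equally spaced points of $[\mu,L^2/\mu]$, with $O(\log r)$ bits each. Block 2 solves (7) with $h_F$ replaced by the piecewise linear interpolant, and returns the rounded pair. This uses $o(r)$ bits. By the contraction property in Lemma 2.1, the pair is within $o(1)$ of the balanced one. The other $N-1$ iterations follow Steps 1–3.

**Theorem 4.1.** Under the hypotheses of Theorem 3.1, the balanced method is an $(N,m)$-method for large $r$, and

$$\limsup_{r\to\infty}E\|\hat x-x^*\|^2\le C\theta^{2N},$$

where $C$ depends only on $\mu,L,\rho$. Neither block needs to know the other's operator.

**Proof.** Define $T_i,c,z^*$ with the penalties actually used. Then $z^*=c+Wz^*$, $\tau(T_i)\to0$, and $\tau(T_i^TT_i)\to\rho$. For the state $z=(s,\nu t)$, consider the residuals

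$$p_1=c_2+T_1z_1-z_2,\qquad p_2=c_1+T_2z_2-z_1.$$

Initially, $p_i=T_ic_i$. In these variables, a message $\delta$ of block $i$ satisfies (24) with $p=p_i$. It replaces $p_i$ by $p_i-\delta$, and $p_{i'}$ by $p_{i'}+T_{i'}\delta$. All these vectors are uniformly bounded for fixed $N$.

The *responses* of block $i$ are $T_ic_i$ and the images under $T_i$ of the messages it receives. Its *noises* are the vectors $\xi$ in the messages it sends. In this proof, "orthogonal" means that the inner product is $\simeq0$. We show by induction on the messages that:

(i) $b$, all responses, and all noises are pairwise orthogonal;

(ii) the messages of block $i$ and its current residual are pairwise orthogonal;

(iii) the squared residuals of the speaker and the listener at step $j$ are $\simeq\alpha_j$ and $\simeq\bar\alpha_j$, where $\alpha_0=\rho\|c_1\|^2$, $\bar\alpha_0=\rho\|c_2\|^2$, and

$$\alpha_{j+1}=\bar\alpha_j+\rho(1-d)\alpha_j,\qquad\bar\alpha_{j+1}=d\alpha_j.$$

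Lemma 4.2 gives the initial case. Suppose that block $i$ now sends $\delta$. The new noise is orthogonal to all earlier vectors. So (24) and (25) preserve (ii) for block $i$.

Up to a term $\simeq0$, every message of block $i$ is a combination of its own responses and noises, with bounded coefficients. By (i), it is orthogonal to $b$ and to the responses of block $i'$. Hence $\delta$ and all earlier inputs and outputs of $T_{i'}$ are pairwise orthogonal. Their norms stay away from zero, since $\alpha_{j+1}\ge\rho(1-d)\alpha_j$.

Lemma 4.2 therefore applies to $T_{i'}\delta$, the independent randomness being the seed and the other rotation. The new response is orthogonal to all earlier vectors and has squared norm $\simeq\rho\|\delta\|^2$. Together with (25), this completes the induction.

By (4),

$$\theta\alpha_{j+1}+\bar\alpha_{j+1}=\theta(\theta\alpha_j+\bar\alpha_j).$$

Since $\theta\ge\rho$, after $2N-2$ messages we have $\alpha_j+\bar\alpha_j\le C\theta^{2N}$. Finally, by (5) and Lemma 2.2,

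$$\|\hat x-x^*\|^2\le C\|z-z^*\|^2\le C(\|p_1\|^2+\|p_2\|^2).\qquad\square$$

Theorem 3.1 also settles worst-case questions in which nothing is random or linear. Let $\kappa>1$. Consider problems (1) with $A=B=I$, $\mathscr X=\mathbb R^r$, and a solution satisfying $\|w^*\|\le1$, in one of the classes of Table 1.

Table 1. Three classes of nonlinear problems.

| Class | Hypotheses | Penalty $\beta$ | $\rho$ |
|---|---|---|---|
| I | $f,g$ are $\mu$-strongly monotone and $L$-Lipschitz; $\mathscr Y=\mathbb R^r$ | $L$ | $\frac{\kappa-1}{\kappa+1}$ |
| II | As in I, and $f,g$ are gradients | $\sqrt{\mu L}$ | $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$ |
| III | $f$ as in I; $g$ continuous and monotone; $\mathscr Y$ closed and convex | $L$ | $\big(\frac{\kappa-1}{\kappa+1}\big)^{1/2}$ |

**Theorem 4.2.** Fix a class and $N$, let (3) hold, and define $\theta$ by (2) and Table 1. Let $V_r$ be the infimum, over $(N,m)$-methods, of the supremum of $E\|\hat x-x^*\|^2$ over the class. For Classes I and II,

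$$C^{-1}\theta^{2N}\le\liminf_{r\to\infty}V_r\le\limsup_{r\to\infty}V_r\le C\theta^{2N}.$$

For Class III, the upper bound holds, and the lower bound holds with any $\theta'\in(0,\theta)$ in place of $\theta$ and a constant independent of $N$. The upper bounds are attained by Steps 0–3 with $\beta_1=\beta_2=\beta$.

**Proof.** We begin with the upper bound. Increments of the map $s\mapsto s-2\beta x$ defined by (5) have squared ratio

$$\frac{\|\Delta f-\beta\Delta x\|^2}{\|\Delta f+\beta\Delta x\|^2}=\frac{1-\chi}{1+\chi},\qquad\chi=\frac{2\beta\,\Delta f^T\Delta x}{\|\Delta f\|^2+\beta^2\|\Delta x\|^2}.$$

For $\beta=L$, we have $\chi\ge1/\kappa$. For gradients,

$$(\mu+L)\Delta f^T\Delta x\ge\mu L\|\Delta x\|^2+\|\Delta f\|^2$$

(Ref. 22, Theorem 2.1.12), so that $\chi\ge2\sqrt\kappa/(1+\kappa)$ when $\beta=\sqrt{\mu L}$. The same estimates hold for $g$ in Classes I and II. In Class III, monotonicity makes the second map nonexpansive. In each class, the two maps therefore have Lipschitz constants $L_1,L_2$ with $L_1L_2=\rho$.

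Let $\tilde t$ be the value that Step 1 would give to $t$ without quantization, and let $t^+$ be the actual value. By (24),

$$\|t^+-t^*\|^2\simeq d\|t-t^*\|^2+(1-d)\|\tilde t-t^*\|^2\le d\|t-t^*\|^2+(1-d)L_1^2\|s-s^*\|^2,$$

uniformly over the class. Step 2 is symmetric. List the successive mean-square errors of $t$ and $s$ as $\varepsilon_j$, after multiplying those of $t$ by $L_2/L_1$. Then

$$\varepsilon_{j+1}\le d\varepsilon_{j-1}+(1-d)\rho\varepsilon_j+o(1).$$

By (4) and induction, $\varepsilon_j\le C\theta^j+o(1)$. Since $\|\hat x-x^*\|\le\|s-s^*\|/\beta$, the upper bound follows.

For the lower bound in Class I, let $F=G$ be block diagonal with blocks

$$\begin{bmatrix}\mu&-\sqrt{L^2-\mu^2}\\\sqrt{L^2-\mu^2}&\mu\end{bmatrix}.$$

For Class II, use the blocks $\operatorname{diag}(\mu,L)$. If $r$ is odd, append the entry $\beta$. The matrices $S_i$ for the pair $(\beta,\beta)$ are normal. Their nonzero eigenvalues come in pairs $\pm\mathrm i\sqrt\rho$ in Class I and $\pm\sqrt\rho$ in Class II. So the pair is balanced and $\rho_r\to\rho$.

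In the variables $Ax$ and $By$, the problem of Assumptions A1–A2 has coupling matrices $I$ and operators $AFA^T$ and $BGB^T$. After $b$ is scaled by a constant, it belongs to the class. Theorem 3.1 applies.

For Class III, use the example of Class I with $\mu$ replaced by a small $\mu'>0$ in $G$. The pair $(L,L)$ remains balanced. As $\mu'\to0$, the limit of $\rho_r$ tends to the value in Table 1, and $\theta$ is continuous in $\rho$. □

**Remark 4.1.** The inequality $\varphi(\ell^*)\le\varphi'(0)\ell^*$ gives $\log_2(1/\theta)\le(1-\rho)R/2$, and the ratio of the two sides tends to one as $R\to0$. Let $r\to\infty$ with $N$ arbitrary but fixed, and then let $\epsilon\to0$. The least number of bits per equation for root-mean-square error $\epsilon$ is then asymptotic to

$$\frac{2}{1-\rho}\log_2\frac1\epsilon.$$

The coefficient is $\kappa+1$ in Class I and $(\sqrt\kappa+1)^2/(2\sqrt\kappa)$ in Class II. With $R=\infty$, the least number of iterations is asymptotic to $\ln\epsilon/\ln\rho$. For two machines and in this order of limits, these statements answer the questions of Refs. 9 and 11 recalled in Section 1.

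## 5. Examples

The numbers in this section are evaluations of (2).

**5.1. Dependence on the Operators.** Let $F=G$ be symmetric, with the logarithms of the eigenvalues equally spaced in $[\ln\mu,\ln L]$. By symmetry, the balanced penalties are both $\sqrt{\mu L}$. The eigenvalues of $S_i$ are $\tanh(u/2)$, with $u$ equally spaced in $[-\frac12\ln\kappa,\frac12\ln\kappa]$. Hence

$$\rho=1-\frac{4}{\ln\kappa}\tanh\frac{\ln\kappa}{4}.$$

The optimal number of iterations per digit grows like $\ln\kappa$, whereas it grows like $\sqrt\kappa$ for the worst problem of Class II. Table 2 compares the two cases.

Table 2. Best factor $\theta$ for $\kappa=10^6$.

| Problem | $R=2$ | $R=4$ | $R=8$ | $R=\infty$ |
|---|---|---|---|---|
| Log-uniform spectrum | 0.833 | 0.750 | 0.714 | 0.711 |
| Worst case of Class II | 0.9976 | 0.9965 | 0.9960 | 0.9960 |

**5.2. Dependence on the Bit Rate.** As $\rho\to1$, equation (4) gives

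$$\frac{1-\theta}{1-\rho}\to\frac{2^R-1}{2^R+1}.$$

On slowly converging problems, one bit per equation in each direction therefore retains $3/5$ of the speed of exact messages. Two bits retain $15/17$, and four retain $255/257$. By Theorem 3.1, no code retains more.

## 6. Conclusions

For large, linear, strongly monotone problems coupled by random rotations, the best speed of decomposition depends on the operators only through the number $\rho$. This number is found by balancing two scalar penalties. The alternating direction method with these penalties attains the best factor at every bit rate, and the same formula gives the worst-case factor for three nonlinear classes.

The results are asymptotic in $r$ for fixed $N$, and the random quantizer is not computationally efficient. For nonlinear operators, optimality has been proved only in the worst case. Whether a balancing rule is optimal for each individual nonlinear problem remains open.

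## References

1. GABAY, D., and MERCIER, B., *A Dual Algorithm for the Solution of Nonlinear Variational Problems via Finite Element Approximation*, Computers and Mathematics with Applications, Vol. 2, pp. 17–40, 1976.
2. HE, B. S., YANG, H., and WANG, S. L., *Alternating Direction Method with Self-Adaptive Penalty Parameters for Monotone Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 106, pp. 337–356, 2000.
3. KONTOGIORGIS, S., and MEYER, R. R., *A Variable-Penalty Alternating Directions Method for Convex Optimization*, Mathematical Programming, Vol. 83, pp. 29–53, 1998.
4. XU, Z., FIGUEIREDO, M. A. T., and GOLDSTEIN, T., *Adaptive ADMM with Spectral Penalty Parameter Selection*, arXiv:1605.07246, 2016.
5. ZHANG, W., GAO, W., and UDELL, M., *Operator Splitting Methods with Online Scaling*, arXiv:2609.10732, 2026.
6. LIONS, P. L., and MERCIER, B., *Splitting Algorithms for the Sum of Two Nonlinear Operators*, SIAM Journal on Numerical Analysis, Vol. 16, pp. 964–979, 1979.
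7. GISELSSON, P., and BOYD, S., *Linear Convergence and Metric Selection for Douglas–Rachford Splitting and ADMM*, IEEE Transactions on Automatic Control, Vol. 62, pp. 532–544, 2017.
8. TSITSIKLIS, J. N., and LUO, Z. Q., *Communication Complexity of Convex Optimization*, Journal of Complexity, Vol. 3, pp. 231–243, 1987.
9. ALISTARH, D., and KORHONEN, J. H., *Towards Tight Communication Lower Bounds for Distributed Optimisation*, arXiv:2010.08222, 2020.
10. GHADIRI, M., LEE, Y. T., PADMANABHAN, S., SWARTWORTH, W., WOODRUFF, D. P., and YE, G., *Improving the Bit Complexity of Communication for Distributed Convex Optimization*, arXiv:2403.19146, 2024.
11. ARJEVANI, Y., and SHAMIR, O., *Communication Complexity of Distributed Convex Learning and Optimization*, arXiv:1506.01900, 2015.
12. LUO, R., RODOMANOV, A., and STICH, S. U., *Efficient Gradient Methods for Distributed Saddle Problems*, arXiv:2605.18604, 2026.
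13. DEREZIŃSKI, M., EPPERLY, E. N., and MEYER, R. A., *The Matrix-Vector Complexity of Ax = b*, arXiv:2602.04842, 2026.
14. LIN, C. Y., KOSTINA, V., and HASSIBI, B., *Differentially Quantized Gradient Methods*, IEEE Transactions on Information Theory, Vol. 68, 2022.
15. RANGAN, S., SCHNITER, P., and FLETCHER, A. K., *Vector Approximate Message Passing*, IEEE Transactions on Information Theory, Vol. 65, pp. 6664–6684, 2019.
16. MANOEL, A., KRZAKALA, F., VAROQUAUX, G., THIRION, B., and ZDEBOROVÁ, L., *Approximate Message-Passing for Convex Optimization with Non-Separable Penalties*, Preprint, 2018.
17. BELINSCHI, S. T., and BERCOVICI, H., *A New Approach to Subordination Results in Free Probability*, Journal d'Analyse Mathématique, Vol. 101, pp. 357–365, 2007.
18. CELENTANO, M., MONTANARI, A., and WU, Y., *The Estimation Error of General First Order Methods*, Proceedings of the Conference on Learning Theory, 2020.
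19. MONTANARI, A., *Estimating Random Variables from Random Sparse Observations*, European Transactions on Telecommunications, Vol. 19, pp. 385–403, 2008.
20. MECKES, E. S., *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, Cambridge, England, 2019.
21. SHANNON, C. E., *Probability of Error for Optimal Codes in a Gaussian Channel*, Bell System Technical Journal, Vol. 38, pp. 611–656, 1959.
22. NESTEROV, Y., *Introductory Lectures on Convex Optimization*, Kluwer Academic Publishers, Boston, Massachusetts, 2004.
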